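\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xb}{\overline{\mathcal{X}}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\Err}{\texttt{Error}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\IP}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{Mirrored Variational Transport without a Bounded Hessian:\\ Rates on \textit{Constrained Domains}, Uniformly in the Number of Particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
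We study Mirrored Variational Transport (\textbf{mirrorVT}), the particle algorithm of Nguyen and Sakurai for minimizing a functional of probability distributions on a constrained domain. Their convergence theorem needs a mirror map with bounded Hessian, and no mirror map from a bounded domain onto $\R^d$ has one. We remove this hypothesis without changing the algorithm. On the simplex, for every geodesically smooth and strongly convex objective and every initial distribution on the interior, we prove rates that are uniform in the number of particles and stable under small gradient errors. For an interior minimizer we recover the linear rate, with the global Hessian bound replaced by a bound at the minimizer, plus one new term that measures the initial mass near the boundary. This term is necessary: from a Dirichlet distribution with parameter $a$, the worst-case rate is of exact order $(\log t)^{-a}$. For a boundary minimizer the linear rate becomes $1/t$, and the exponent is optimal. On the Euclidean ball, the interior result holds under a warm start or an inward-drift condition.
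\end{abstract}

\section{Introduction}
In distributional optimization one minimizes a functional $F(p)$ over the probability distributions $p$ on a domain $\X$. Variational Transport (\textbf{VT}, \cite{yang,liu}) represents $p$ by particles, estimates the Wasserstein gradient from a variational form of $F$, and moves the particles against this estimate. To keep the particles in a constrained domain, Nguyen and Sakurai \cite{ns} carry out this step in the coordinates $y=\nabla\varphi(x)$ of a mirror map $\varphi$. Their main theorem states that the resulting algorithm, \textbf{mirrorVT}, converges linearly up to the gradient error, provided that $\alpha I\preceq\nabla^2\varphi\preceq\beta I$ on $\X$.

However, if $\X$ is convex with diameter $D<\infty$, the upper bound confines $\nabla\varphi(\X)$ to a set of diameter $\beta D$, whereas the algorithm needs an unconstrained dual domain. In particular, the theorem covers neither the simplex nor the ball, the two domains used in \cite{ns}. Without the upper bound, the dual gradient can vanish at non-optimal boundary points, so gradient dominance fails. Particles near the boundary also move arbitrarily slowly, while they continue to influence all the others.

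Our contributions are the following. 1) We identify a property shared by both mirror maps of \cite{ns}, which we call integrability. On polytopes we show that it yields convergence to the global minimum from every initial distribution, discrete or not. 2) We prove rates with inexact gradients and no upper bound on the Hessian, with constants that do not depend on the number of particles (Theorem \ref{thm:main}). 3) We show that the new term in these rates is sharp, and that neither integrability nor our condition on the errors can simply be dropped (Theorem \ref{thm:sharp}).

\section{Related Works}
Mirror maps have been used for constrained sampling in \cite{hsieh,shi,sharrock} and for entropy-regularized mean-field problems in \cite{gu}. For general functionals, the closest work after \cite{ns} is that of Bonet et al.\ \cite{bonet}. They analyze mirror descent in Wasserstein space, whose dual step lacks the inverse Hessian that appears in \textbf{mirrorVT}. Their linear rate uses exact gradients and strong convexity relative to the mirror map. A potential with bounded Hessian is never strongly convex, on all of $\X$, relative to a mirror map with unbounded Hessian.

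With one particle, \textbf{mirrorVT} is gradient descent on a reparametrized convex function. The theory of hidden convexity \cite{fat} assumes that the reparametrization has a Lipschitz inverse, which is again the bound $\nabla^2\varphi\preceq\beta I$. Bhaya et al.\ \cite{bhaya} obtain global $O(1/t)$ rates for square and spherical charts, and local rates for general charts. For the softmax parametrization, global convergence is known for bandits and Markov decision processes \cite{agarwal,mei}. So are slow escape from corners \cite{gravity} and failure for some linear features \cite{lin}, and our examples build on these two phenomena. These results concern a fixed finite dimension and give no bounds uniform over particle systems.

We use three ideas from earlier work. Reparametrized gradient flow can be a mirror flow \cite{amid}, sometimes only after a change of time \cite{azulay}. Optimality of the limit of a mirror flow can be read from the direction in which its dual variable diverges \cite{abb}. Finally, for regular functionals, geodesic convexity extends to arbitrary couplings \cite{css,parker}. The difficulty here is that every particle has its own change of time, so the particle system as a whole is not a mirror flow.

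\section{Background: Geodesic Convexity and mirrorVT}
Let $\X\subset\R^d$ be bounded, open and convex, with diameter $D$. We minimize $F$ over the probability measures on $\Xb$.

\subsection{Preliminaries on the Objective Functional}
Let $\W$ be the $2$-Wasserstein distance, and let $|\cdot|$ be the Euclidean or operator norm. We describe particles by a measurable map $X:[0,1]\to\Xb$ from labels to positions. A system of $N$ particles is a step function, and the \emph{mass} of a set of particles is the Lebesgue measure of their labels. We write $\|\cdot\|$ and $\IP{\cdot}{\cdot}$ for the norm and inner product of $L^2([0,1];\R^d)$, and we ignore null sets of labels. The symbol $\E$ refers only to the randomness of the algorithm.

Our assumption is the geodesic smoothness and strong convexity of $F$ required in \cite{ns}. There $f_p^*$ is the maximizer in the variational form $F(p)=\sup_f\{\int f\,\mathrm{d}p-F^*(f)\}$.

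\begin{assum}\label{as}
There are $0<\mu\le L$ and, for every $p$, a function $f_p^*\in C^1(\R^d)$ with gradient $g_p$, such that for every $p'$ and every optimal coupling $\pi$ of $p$ and $p'$,
\[
\frac\mu2\W^2(p,p')\le F(p')-F(p)-\int\ip{g_p(x)}{x'-x}\,\mathrm{d}\pi(x,x')\le\frac L2\W^2(p,p').
\]
\end{assum}

This assumption is in force throughout. We need the following consequences, which are in the spirit of \cite{css,parker} and are proved in Appendix \ref{app:lift}.

\begin{lem}\label{lem:lift}
Let $X,X'$ have laws $p,p'$.
\begin{itemize}
\item[(a)] We have $\|g_p(X)-g_{p'}(X')\|\le L\|X-X'\|$ and
\[
\tfrac\mu2\|X'-X\|^2\le F(p')-F(p)-\IP{g_p(X)}{X'-X}\le\tfrac L2\|X'-X\|^2 .
\]
\item[(b)] If $x,x'\in\supp p$, $u=x-x'$ and $v=g_p(x)-g_p(x')$, then $\ip uv\ge\max\{\mu|u|^2,|v|^2/L\}$.
\item[(c)] $F$ has a unique minimizer, of the form $p^*=\delta_{x^*}$. The vector $g^*=g_{p^*}(x^*)$ satisfies $\ip{g^*}{x-x^*}\ge0$ on $\Xb$. Moreover $|g_p|\le B:=|g^*|+2LD$ on $\supp p$, and
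\[
\tfrac\mu2\|X-x^*\|^2\le F(p)-F(p^*)\le\min\Big\{\IP{g_p(X)}{X-x^*},\ \tfrac1{2\mu}\|g_p(X)\|^2\Big\}.
\]
\end{itemize}
\end{lem}

Part (c) shows a limitation of these hypotheses, here as in \cite{ns}: they force a point-mass minimizer, and they exclude the KL-divergence. They do allow arbitrarily strong interactions. An example is $F(p)=\int U\,\mathrm{d}p+\Phi(\int x\,\mathrm{d}p)$ with $U$ smooth and strongly convex and $\Phi$ smooth and convex.

\subsection{The mirrorVT Algorithm}
Throughout, $x$ and $y=\nabla\varphi(x)$ denote corresponding primal and dual points, and $M(y)=\nabla^2\varphi^*(y)=\nabla^2\varphi(x)^{-1}$. Starting from $X_1$ with law $p_1$ on $\X$, \textbf{mirrorVT} iterates
\begin{equation}\label{eq:alg}
Y_{t+1}=Y_t-\eta M(Y_t)(G_t+\xi_t),\qquad X_{t+1}=\nabla\varphi^*(Y_{t+1}).
\end{equation}
Here $p_t$ is the law of $X_t$, $G_t=g_{p_t}(X_t)$, and $\xi_t$ is the error of the estimated gradient. The iteration is \emph{exact} if all $\xi_t=0$. Put $\Delta_t=F(p_t)-F(p^*)$. If $\alpha I\preceq\nabla^2\varphi\preceq\beta I$ and $\E\|\xi_t\|^2\le\Err$, the theorem of \cite{ns} gives, for small $\eta$,
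\begin{equation}\label{eq:old}
\E\Delta_{t+1}\le\Big(1-\frac{\mu\eta}{2\beta^2}\Big)^t\E\Delta_1+\frac{2\beta^2}{\mu\alpha^2}\Err .
\end{equation}

\section{mirrorVT with an Unbounded Hessian}
\subsection{From The Dual Space To A Second Mirror Map}
In continuous time a particle obeys $\dot y=-M(y)g$. If $c(y)M(y)^{-1}$ is the Jacobian of a map $w$ for some scalar $c(y)>0$, then $\frac{\mathrm{d}}{\mathrm{d}t}w(y)=-c(y)g$. This is a mirror flow run at the speed $c(y)$, which motivates the following definition.

\begin{defn}
The mirror map $\varphi\in C^2(\X)$ is \emph{integrable} if:
\begin{itemize}
\item[(M1)] $\nabla^2\varphi\succeq\alpha I$ with $\alpha>0$, $\nabla\varphi(\X)=\R^d$, and $M$ is $\Lambda$-Lipschitz.
\item[(M2)] There are a continuous $c:\R^d\to(0,\infty)$ and a $C^1$ map $w:\R^d\to\R^d$ with Jacobian $J=cM^{-1}$, such that $|w(y)|\to\infty$ as $|y|\to\infty$, and $|J(y')J(y)^{-1}-I|\le K|y'-y|$ whenever $|y'-y|\le1$.
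\end{itemize}
\end{defn}

We use either of two further conditions for global convergence. For a polytope, $E(x)$ denotes the smallest closed face containing $x$, and a vector is orthogonal to a face if it is orthogonal to all differences of its points.
\begin{itemize}
\item[(P)] (Polytope) $\Xb$ is a polytope, $\nabla^2\varphi(x)^{-1}$ extends continuously to $\Xb$, and its kernel at each $x$ is orthogonal to $E(x)$.
\item[(I)] (Inward drift) $x^*\in\X$, and there are a compact $\mathcal C\subset\X$ and $\theta>0$ with $\ip{g_p(x)}{x-x^*}\ge\theta$ for all $p$ and all $x\in\supp p\setminus\mathcal C$.
\end{itemize}

The two mirror maps of \cite{ns} are
\begin{align}
\varphi(x)&=\textstyle\sum_{i=0}^dx_i\log x_i,\quad x_0=1-\sum_{i=1}^dx_i,&&\text{on the simplex }\{x_0,\dots,x_d>0\},\label{eq:simplex}\\
\varphi(x)&=-\log(1-|x|)-|x|,&&\text{on the ball }\{|x|<1\}.\label{eq:ball}
\end{align}
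Both are integrable, as is the entropic map on the cube. The simplex and the cube satisfy (P), which places no condition on $F$ (see Appendix \ref{app:maps}). Condition (I) holds, for example, for every $F(p)=\int U\,\mathrm{d}p$ satisfying Assumption \ref{as} with $x^*\in\X$.

From now on $\varphi$ is integrable unless stated otherwise, and the constant stepsize satisfies
\begin{equation}\label{eq:eta}
0<\eta\le\frac1{(L+B)(8+\Lambda+\alpha^{-1}+2K_1)},\qquad K_1=\alpha^{-2}+DK\alpha^{-1}.
\end{equation}
In particular, a dual step has length at most $1$ whenever $|\xi_t|\le L$.

\subsection{Decrease of $F(p_t)$}
The smoothness of the dual objective, a separate assumption in \cite{ns}, is not needed.

\begin{prop}\label{prop:descent}
$\displaystyle\Delta_{t+1}\le\Delta_t-\frac\eta2\|M(Y_t)G_t\|^2+\frac\eta{2\alpha^2}\|\xi_t\|^2$.
\end{prop}
\begin{proof}
Let $h=Y_{t+1}-Y_t$ and $M=M(Y_t)$. By (M1), $|X_{t+1}-X_t|\le|h|/\alpha$ and $|X_{t+1}-X_t-Mh|\le\Lambda|h|^2/2$. Since $L\alpha^{-2}+\Lambda B\le1/\eta$, Lemma \ref{lem:lift} gives
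\[
\Delta_{t+1}-\Delta_t\le\IP{MG_t}{h}+\frac1{2\eta}\|h\|^2=-\frac\eta2\|MG_t\|^2+\frac\eta2\|M\xi_t\|^2.\qedhere
\]
\end{proof}

\subsection{Convergence Analysis}
The first result holds for arbitrary initial distributions, not only for finitely many particles. This generality is what makes the rates below uniform in $N$.

\begin{thm}\label{thm:global}
Under (P) or (I), the exact iteration satisfies $\Delta_t\to0$ for every probability measure $p_1$ on $\X$.
\end{thm}

Our main theorem covers two cases. In the \emph{interior case}, $x^*\in\X$, and we fix any $\beta>|\nabla^2\varphi(x^*)|$. In the \emph{boundary case}, $\varphi$ is the simplex map \eqref{eq:simplex} and $x^*\in\partial\X$.

\begin{thm}[Convergence of mirrorVT]\label{thm:main}
In either case there is $\delta_0>0$ with the following property. Let $\mathcal Q$ be a weakly compact set of probability measures on $\X$. Assume (P), or (I), or the warm start $F(p)-F(p^*)<\delta_0$ for all $p\in\mathcal Q$.

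Then there are $C,\epsilon_0>0$ and a function $\Theta:\X\to[1,\infty)$, bounded on compact subsets of $\X$, for which the bounds below hold for all $t\ge1$. They hold for every, possibly random, $p_1\in\mathcal Q$ and all errors satisfying
\begin{equation}\label{eq:err}
|\xi_s|\le\epsilon_0\ \text{ for every particle, almost surely},\qquad\E\|\xi_s\|^2\le\Err\qquad(s\ge1).
\end{equation}
Put $\Xi(s)=\E\,p_1(\{\Theta>s\})$. In the interior case, with $\rho=1-\mu\eta/\beta^2$,
\begin{equation}\label{eq:int}
\E\Delta_{t+1}\le C\rho^t+C\sum_{s=1}^t\rho^{t-s}\,\Xi(s)+\frac{\beta^2}{2\mu\alpha^2}\Err .
\end{equation}
In the boundary case,
\begin{equation}\label{eq:bd}
\E\Delta_t\le C\Big(\frac1t+\Xi(t/2)+\sqrt{\Err}\Big).
\end{equation}
On the ball one can take $\Theta(x)=C(1-|x|)^{-3}$. On the simplex one can take
\[
\Theta(x)=e^{C\kappa(x)},\qquad\kappa(x)=\sum_{i=1}^d\Big(\frac{x_0}{x_i}+\Big|\log\frac{x_i}{x_0}\Big|\Big).
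\]
\end{thm}

The proofs are in Appendices \ref{app:global} and \ref{app:main}. The function $\Theta$ bounds the time that a particle needs to come close to $x^*$.

To compare with \eqref{eq:old}, let $\mathcal Q$ consist of all distributions on a fixed compact subset of the open simplex. It contains the empirical measures of every size on that set, and $\Xi$ vanishes after finitely many steps. For an interior minimizer we obtain
\[
\E\Delta_{t+1}\le C\Big(1-\frac{\mu\eta}{\beta^2}\Big)^t+\frac{\beta^2}{2\mu\alpha^2}\Err ,
\]
where $C$ and $\epsilon_0$ do not depend on $N$, and $\beta$ only has to exceed the norm of the Hessian at the single point $x^*$.

The extension has two costs. The constants $C$ and $\epsilon_0$ depend on $F,\varphi,\eta,\beta,\mathcal Q$ through a compactness argument and are not explicit. Also, the first condition in \eqref{eq:err} does not appear in \cite{ns}. We show next that the theorem is false without it.

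\section{Case Studies on the Simplex and the Ball}
The simplex experiment of \cite{ns} starts from a symmetric Dirichlet distribution. Part (a) below shows that in the mean-field limit such a start can rule out every polynomial rate, even with exact gradients.

\begin{thm}\label{thm:sharp}
Let $d\ge2$. There is a strongly convex quadratic $U$, minimized at the barycenter of the simplex, such that (a) and (b) hold for $F(p)=\int U\,\mathrm{d}p$ and the map \eqref{eq:simplex}.
\begin{itemize}
\item[(a)] If $p_1=\mathrm{Dirichlet}(a,\dots,a)$ with $a>0$, the exact iteration has $\Delta_t\asymp(\log t)^{-a}$.
\item[(b)] Let $p_1=p^*$. There is $c_0>0$ such that for every $\epsilon>0$ and $t_0$ there are random errors with $|\xi_s|\le B+L$ and $\E\|\xi_s\|^2\le\epsilon$ for all $s$, and a time $t\ge t_0$ with $\E\Delta_t\ge c_0$.
\end{itemize}
The following statements concern the exact iteration.
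\begin{itemize}
\item[(c)] On the ball, under (I) and with $p_1$ uniform, $\Delta_t\asymp t^{-1/3}$.
\item[(d)] Whenever $x^*\in\partial\X$, we have $\limsup_t t^{1+\epsilon}\Delta_t=\infty$ for every $p_1$ and $\epsilon>0$.
\item[(e)] There are a mirror map on a triangle satisfying (M1) and (P), an objective satisfying Assumption \ref{as} with $x^*\in\X$, and an open set of initial points from which a single particle has $\inf_t\Delta_t>0$ for every $\eta>0$.
\end{itemize}
\end{thm}

Thus the term $\Xi$ is sharp on both domains, the exponent of $1/t$ in \eqref{eq:bd} is optimal, and (M2) cannot be omitted. The proof is in Appendix \ref{app:sharp}.

\section{Conclusions And Future Works}
We have extended the convergence theorem of \textbf{mirrorVT} to mirror maps that enforce a bounded constraint. On the simplex the result is global, needs no additional assumption on the objective, and is uniform in the number of particles. On the ball it is conditional: we have not decided whether (I) or a warm start is needed, and we have not treated boundary minimizers. Explicit bounds on $C$ and $\epsilon_0$, and the best dependence on $\Err$ in \eqref{eq:bd}, also remain open.

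\begin{thebibliography}{99}\small
\bibitem{agarwal} A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. \emph{JMLR}, 2021.
\bibitem{abb} F. Alvarez, J. Bolte, O. Brahic. Hessian Riemannian gradient flows in convex programming. \emph{SIAM J. Control Optim.}, 2004.
\bibitem{amid} E. Amid, M. Warmuth. Reparameterizing mirror descent as gradient descent. arXiv:2002.10487.
\bibitem{azulay} S. Azulay et al. On the implicit bias of initialization shape: beyond infinitesimal mirror descent. \emph{ICML}, 2021.
\bibitem{bhaya} A. Bhaya, H. Mirandola, C. Mayrink Verdun. Geodesic methods for constraint-preserving optimization via parametrization-induced geometry. arXiv:2612.13456.
\bibitem{bonet} C. Bonet, T. Uscidda, A. David, P.-C. Aubin-Frankowski, A. Korba. Mirror and preconditioned gradient descent in Wasserstein space. arXiv:2406.08938.
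\bibitem{css} G. Cavagnari, G. Savar\'e, G. E. Sodini. A Lagrangian approach to totally dissipative evolutions in Wasserstein spaces. Preprint, 2023.
\bibitem{fat} I. Fatkhullin, N. He, Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108.
\bibitem{gu} A. Gu, J. Kim. Mirror mean-field Langevin dynamics. arXiv:2505.02621.
\bibitem{hsieh} Y.-P. Hsieh, A. Kavis, P. Rolland, V. Cevher. Mirrored Langevin dynamics. \emph{NeurIPS}, 2018.
\bibitem{lin} M. Q. Lin et al. Rethinking the global convergence of softmax policy gradient with linear function approximation: the case of multi-armed bandits. arXiv:2505.03155.
\bibitem{liu} L. Liu, Y. Zhang, Z. Yang, R. Babanezhad, Z. Wang. Infinite-dimensional optimization for zero-sum games via variational transport. \emph{ICML}, 2021.
\bibitem{gravity} J. Mei et al. Escaping the gravitational pull of softmax. \emph{NeurIPS}, 2020.
\bibitem{mei} J. Mei, C. Xiao, C. Szepesv\'ari, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. arXiv:2005.06392.
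\bibitem{ns} D. H. Nguyen, T. Sakurai. A particle-based algorithm for distributional optimization on constrained domains via variational transport and mirror descent. arXiv:2208.00587. Journal version: \emph{Machine Learning}, 2023. We refer to the arXiv text.
\bibitem{parker} G. Parker. Some convexity criteria for differentiable functions on the 2-Wasserstein space. \emph{Bull. London Math. Soc.}, 2024.
\bibitem{sharrock} L. Sharrock, L. Mackey, C. Nemeth. Learning rate free sampling in constrained domains. \emph{NeurIPS}, 2023.
\bibitem{shi} J. Shi, C. Liu, L. Mackey. Sampling with mirrored Stein operators. \emph{ICLR}, 2022.
\bibitem{villani} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{yang} Z. Yang, Y. Zhang, Y. Chen, Z. Wang. Variational transport: a convergent particle-based algorithm for distributional optimization. arXiv:2012.11554.
\end{thebibliography}

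\appendix
\section{Appendices}
The constant $C$ may change from line to line.

\subsection{Proof of Lemma \ref{lem:lift}}\label{app:lift}
\begin{proof}
\emph{Finitely many particles.} Assumption \ref{as} makes $F$ continuous. Restrict $X\mapsto F(\mathrm{law}\,X)$ to step functions on $n$ equal intervals, which gives a function $F_n$ on $\Xb^n$. If $X'$ is close enough to $X$, then each value of $X'$ has the corresponding value of $X$ as its nearest point in $\supp p$, so the coupling $(X,X')$ is optimal. Hence the two-sided inequality in (a) holds near each $X$. A continuous function on a convex set with a local supporting affine function at every point is convex, and its local supports are global. Applied to $F_n-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-F_n$, this gives the inequality on all of $\Xb^n$.

Mollifying and integrating the Hessian along a segment gives, on $\X^n$,
\[
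g_p(X)-g_{p'}(X')=S(X-X')\quad\text{for some symmetric $S$ with }\mu I\preceq S\preceq LI .
\]
The gradient therefore extends continuously to $\Xb^n$. The extension is the first-order Taylor coefficient of $F_n$, so it equals $g_p(X)$, and the display holds on $\Xb^n$. This proves (a) for step functions. Letting $X'$ be $X$ with two labels exchanged proves (b). Permuting labels in the lower bound of (a) shows that $g_p$ is cyclically monotone on $\supp p$.

\emph{General $X$.} Let $X^k$ be the dyadic conditional expectations of $X$, with laws $p^k$. Then $X^k\to X$, and $g_{p^k}(X^k)$ is Cauchy with some limit $\Gamma(X)$. Part (a) holds with $\Gamma(X)$ in place of $g_p(X)$. The support of the law of $(X,\Gamma(X))$ is cyclically monotone and satisfies the inequality in (b), since both properties pass to weak limits. In particular $\Gamma(X)$ is bounded.

It remains to show that $\Gamma(X)=g_p(X)$. Fix $z\in\X$, $\chi\in C_c^\infty(\R^d)$ and $b\in\{0,1\}$, and put $Z=z-X+\epsilon(b\Gamma(X)+\nabla\chi(X))$. For small $\epsilon,s>0$, the map $X+sZ$ takes values in $\Xb$. The coupling $(X,X+sZ)$ is cyclically monotone, and hence optimal \cite[Theorem 5.10]{villani}. Comparing (a) with Assumption \ref{as} as $s\to0$ gives $\IP{\Gamma(X)-g_p(X)}{Z}=0$. So $\Gamma(X)-g_p(X)$ is orthogonal to $\Gamma(X)$, to every $\nabla\chi(X)$ and, by approximation, to $g_p(X)$. It therefore vanishes, which proves (a) and (b).

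\emph{Part (c).} A minimizer exists by compactness. The map $X\mapsto F(\mathrm{law}\,X)$ is strongly convex, so it has only one minimizer. Two independent variables with a minimizing law must then coincide, so that law is a point mass. The inequality for $g^*$ is first-order optimality. Averaging $|g_p(x)|\le|g_p(x)-g_p(X)|+|g_p(X)-g^*|+|g^*|$ gives the bound $B$. The remaining inequalities follow from (a) applied to $X$ and $x^*$ in both orders.
\end{proof}

\subsection{Proof of Theorem \ref{thm:global}}\label{app:global}
We first record what (M2) provides. The map $w\circ\nabla\varphi$ has the symmetric positive definite Jacobian $c(\nabla^2\varphi)^2$. It is thus the gradient of a strictly convex function $\psi$ on $\X$. For $z\in\X$ define
\[
V_z(y)=\psi(z)-\psi(x)-\ip{w(y)}{z-x}\ge0,\qquad\text{so that}\quad\nabla V_z(y)=J(y)(x-z).
\]
Apply the subgradient inequality of $\psi$ at $x$ to the point $z+\epsilon w/|w|$ for a small fixed $\epsilon$, and note that $\psi$ is bounded below. This gives
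\begin{equation}\label{eq:coer}
\epsilon|w(y)|-C\le V_z(y)\le D|w(y)|+C .
\end{equation}
Hence $V_z$ has compact sublevel sets. Consider a step $h=-\eta M(y)\tilde g$ with $|h|\le1$. We have $J(y+sh)h=-\eta c(y)J(y+sh)J(y)^{-1}\tilde g$, and integrating over $s\in[0,1]$ gives
\begin{align}
|w(y+h)-w(y)+\eta c(y)\tilde g|&\le\eta c(y)K|h||\tilde g|,\label{eq:w}\\
V_z(y+h)-V_z(y)&\le-\eta c(y)\big[\ip{\tilde g}{x-z}-(\alpha^{-1}+DK)|h||\tilde g|\big].\label{eq:V}
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:global}]
Put $d_t=|M(Y_t)G_t|$. By Proposition \ref{prop:descent}, $F(p_t)$ decreases and $\sum_t\|d_t\|^2<\infty$. So $\sum_td_t^2<\infty$ for almost every particle. Also $|X_{t+1}-X_t|\le\eta d_t/\alpha$.

Assume (I). Since $d_t\to0$, \eqref{eq:V} shows that, for large $t$, $V_{x^*}(Y_t)$ does not increase at a step starting outside $\mathcal C$. Hence each sequence $(Y_t)$ is bounded, and $d_t\to0$ implies $G_t\to0$. Dominated convergence and Lemma \ref{lem:lift}(c) give $\Delta_t\to0$. In the rest of the proof we assume (P).

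\emph{Step 1: limit points have finite support.} Let $p_{t_k}\to\bar p$. By Lemma \ref{lem:lift}(a) with optimal couplings, the law of $(X_{t_k},G_{t_k})$ converges to that of $(Z,g_{\bar p}(Z))$ with $Z\sim\bar p$. Since $\|d_t\|\to0$, (P) gives
\begin{equation}\label{eq:crit}
g_{\bar p}(x)\perp E(x)\qquad\text{for all }x\in\supp\bar p .
\end{equation}
By Lemma \ref{lem:lift}(b), distinct points of $\supp\bar p$ have distinct faces $E(x)$. So the support is a finite set $\{z_j\}$. Put $\gamma_j=g_{\bar p}(z_j)$. Each $z_j$ has positive mass, so Lemma \ref{lem:lift}(a) also gives:
\begin{equation}\label{eq:anchor}
\text{if }q_n\to\bar p,\text{ there are }x_n'\in\supp q_n\text{ with }(x_n',g_{q_n}(x_n'))\to(z_j,\gamma_j).
\end{equation}

\emph{Step 2: leaving an atom has a fixed cost.} There are finitely many faces. Hence, for all small $r>0$ and all $j$, every face within distance $2r$ of $z_j$ contains $z_j$, and the projection of $\gamma_j$ on the direction space of any face is either zero or longer than $2Lr$. For such $r$ we claim that there are $\delta,\nu>0$ with
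\begin{equation}\label{eq:ann}
|\nabla^2\varphi(x)^{-1}g_p(x)|\ge\nu\quad\text{if }\W(p,\bar p)\le\delta,\ x\in\supp p,\ r\le|x-z_j|\le2r .
\end{equation}
Otherwise there are $q_n\to\bar p$ and $x_n\in\supp q_n$ with $(x_n,g_{q_n}(x_n))\to(x,\gamma)$, where $r\le|x-z_j|\le2r$ and $\gamma\perp E(x)$. By \eqref{eq:anchor} and Lemma \ref{lem:lift}(b),
\[
|\gamma-\gamma_j|\le2Lr,\qquad\ip{\gamma-\gamma_j}{x-z_j}\ge\mu r^2 .
\]
The first inequality and the choice of $r$ give $\gamma_j\perp E(x)$. As $z_j\in E(x)$, this contradicts the second.

Suppose now that a particle passes from $|x-z_j|<r$ to $|x-z_j|>2r$ through steps at which $\W(p_t,\bar p)\le\delta$. Either one of these steps has length at least $r/2$, or those starting in the annulus have total length at least $r/2$. By \eqref{eq:ann}, these steps satisfy
\begin{equation}\label{eq:cost}
\sum d_t^2\ge\min\Big\{\Big(\frac{\alpha r}{2\eta}\Big)^2,\ \frac{\nu\alpha r}{2\eta}\Big\}>0 .
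\end{equation}

\emph{Step 3: the whole sequence converges.} Suppose not. Decrease $\delta$ so that $\limsup_t\W(p_t,\bar p)>\delta$, and let $s_k$ be the first time after $t_k$ with $\W(p_{s_k},\bar p)>\delta$. Along a subsequence, $(X_{t_k},X_{s_k})$ converges in law to a pair $(Z,Z')$ with laws $\bar p$ and $p'$. Since $\W(p_t,p_{t+1})\to0$, we have $\W(p',\bar p)=\delta$.

By \eqref{eq:cost} and Markov's inequality, the mass of particles with $|X_{t_k}-z_j|<r$ and $|X_{s_k}-z_j|>2r$ is at most $C\sum_{t\ge t_k}\|d_t\|^2$, which tends to zero. These conditions are open, so $|Z'-Z|\le2r$ almost surely. Hence $Z\in E(Z')$. The limit point $p'$ also satisfies \eqref{eq:crit}, so $\ip{g_{p'}(Z')}{Z-Z'}=0$. Lemma \ref{lem:lift}(a) now gives $F(\bar p)\ge F(p')+\mu\delta^2/2$. This is impossible, because both $F(\bar p)$ and $F(p')$ equal $\lim_tF(p_t)$. Thus $p_t\to\bar p$.

It follows that almost every particle has some $z_j$ as a limit point. Since $\sum_td_t^2<\infty$ and \eqref{eq:cost} holds for arbitrarily small $r$, the particle converges to $z_j$. Then $G_t\to\gamma_j$ by \eqref{eq:anchor} and Lemma \ref{lem:lift}(b). Every $z_j$ is the limit of a positive mass of particles.

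\emph{Step 4: the limit is optimal.} If $z_j\in\X$, then $\gamma_j=0$ by \eqref{eq:crit}. Otherwise follow a particle converging to $z_j$. It has $|Y_t|\to\infty$, and so $|w(Y_t)|\to\infty$. By \eqref{eq:w},
\[
w(Y_{t+1})-w(Y_t)=-\eta c(Y_t)(\gamma_j+o(1)).
\]
Therefore $\tau_t=\eta\sum_{s<t}c(Y_s)\to\infty$ and $w(Y_t)/\tau_t\to-\gamma_j$. For $z\in\X$, divide $\ip{w(Y_t)-\nabla\psi(z)}{X_t-z}\ge0$ by $\tau_t$ and pass to the limit. We get $\ip{\gamma_j}{z-z_j}\ge0$ for all $z\in\Xb$. Taking $z=x^*$ and using Lemma \ref{lem:lift}(c) gives $F(\bar p)=F(p^*)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
Closeness in $\W$ gives no control of the position of a particle of small mass. The next lemma shows that it does control the drift of every particle.

\begin{lem}\label{lem:drift}
In the interior and boundary cases, for every $r>0$ and all sufficiently small $\sigma\in(0,\min\{1,L\}]$ the following holds. If $\W(p_t,p^*)\le\sigma$ and $|\xi_t|\le\sigma$, then every particle with $|X_t-x^*|\ge r$ satisfies
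\[
V_z(Y_{t+1})\le V_z(Y_t)-\tfrac14\eta\mu r^2c(Y_t)\qquad\text{for all }z\in\X\text{ with }|z-x^*|\le\sigma .
\]
\end{lem}
\begin{proof}
The constants in $O(\sigma)$ depend only on $L,B,D,d$. By Lemma \ref{lem:lift}(a), some $x'\in\supp p_t$ has $|x'-x^*|\le2\sigma$ and $|g_{p_t}(x')-g^*|\le2L\sigma$. For a particle at $x$, put
\[
u=x-x',\qquad v=g_{p_t}(x)-g_{p_t}(x'),\qquad\ell=\ip{g^*}{x-x^*}\ge0 .
\]
Its estimated gradient is $\tilde g=g^*+v+O(\sigma)$, so $\ip{\tilde g}{x-z}=\ell+\ip uv+O(\sigma)$. We show that its step $h$ satisfies
\begin{equation}\label{eq:rem}
V_z(y+h)-V_z(y)\le-\eta c(y)\big[\ip{\tilde g}{x-z}-R\big],\qquad R\le\tfrac12(\ell+\ip uv)+O(\sigma).
\end{equation}
By Lemma \ref{lem:lift}(b), the bracket is then at least $\frac\mu2|x-x^*|^2-O(\sigma)$, which proves the lemma.

In the interior case $g^*=0$. By \eqref{eq:V} we may take $R=\eta K_1|\tilde g|^2\le\eta K_1L\ip uv+O(\sigma)$, and \eqref{eq:eta} gives \eqref{eq:rem}.

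On the simplex, Appendix \ref{app:maps} gives $c=x_0$, $e^{-y_i}=x_0/x_i$ and
\begin{equation}\label{eq:Vs}
V_z(y)=\sum_{i=1}^d(z_ie^{-y_i}+z_0y_i)+\text{const}(z).
\end{equation}
Let $\mathbf e_i$ be the unit vectors. Then $h_i=\eta x_iA_i$ with $A_i=\ip{\tilde g}{x-\mathbf e_i}$. Since $e^{-s}\le1-s+s^2$ for $|s|\le1$, we may take
\[
R=\eta\sum_{i=1}^dz_ix_iA_i^2\le\eta\sum_{i=1}^dx_i^*A_i^2+O(\sigma).
\]
If $x_i^*>0$, then $\mathbf e_i\in E(x^*)$, and optimality gives $\ip{g^*}{x^*-\mathbf e_i}=0$. So $A_i=\ell+\ip v{x-\mathbf e_i}+O(\sigma)$. As $D\le\sqrt2$,
\[
A_i^2\le2\ell^2+4|v|^2+O(\sigma)\le4B\ell+4L\ip uv+O(\sigma).
\]
Now $\eta\le1/(8(L+B))$ gives \eqref{eq:rem}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We choose $r$ below, then $\sigma$ as in Lemma \ref{lem:drift}, and put $\delta_*=\mu\sigma^2/2$. We always take $\epsilon_0\le\sigma$. Given a time $T$, say that a particle has \emph{arrived} by time $t\ge T$ if $|X_s-x^*|<r$ for some $s\in[T,t]$. Let $m_t$ be the mass that has not arrived. Then
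\begin{equation}\label{eq:m}
m_t\le m_T\le\frac{2\Delta_T}{\mu r^2}.
\end{equation}
In Steps 1 and 2 we suppose that $\Delta_s\le\delta_*$ for $T\le s\le t$, so that Lemma \ref{lem:drift} applies at these times.

\emph{Step 1: recursion in the interior case.} The sublevel sets of $V_{x^*}$ are compact and shrink to $x^*$. Choose one with positive level on which $\nabla^2\varphi\preceq\beta I$, and call its primal image $\mathcal K$. Choose $r$ with $\{|x-x^*|\le3r\}\subset\mathcal K$.

For small $\sigma$, a particle within distance $r$ of $x^*$ has $|\tilde g|\le Lr+O(\sigma)\le2Lr$. It moves by at most $\eta|\tilde g|/\alpha^2\le2r$ and so stays in $\mathcal K$. Any other particle in $\mathcal K$ stays there by Lemma \ref{lem:drift} with $z=x^*$. Thus all arrived particles lie in $\mathcal K$, and
\[
2\mu\Delta_t\le\|G_t\|^2\le\beta^2\|M(Y_t)G_t\|^2+B^2m_t .
\]
With Proposition \ref{prop:descent} this gives
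\begin{equation}\label{eq:rec1}
\Delta_{t+1}\le\rho\Delta_t+(1-\rho)\Big(\frac{B^2}{2\mu}m_t+\frac{\beta^2}{2\mu\alpha^2}\|\xi_t\|^2\Big).
\end{equation}

\emph{Step 2: recursion in the boundary case.} Choose $r$ so that $|x-x^*|<r$ implies $x_i\ge x_i^*/2$ for $0\le i\le d$. We claim that every arrived particle has $x_i^*/X_{t,i}\le C$ for $0\le i\le d$, where $C$ depends only on $\sigma$ and $d$.

Let $s\le t$ be the last time with $|X_s-x^*|<r$. The claim is clear if $s=t$. Otherwise put $\bar x=X_{s+1}$. A dual step of length at most $1$ changes each coordinate by a factor of at most $e^2$, so $x_i^*/\bar x_i\le15$. We use a comparison point adapted to this excursion,
\[
z=(1-\sigma/2)\,x^*+(\sigma/2)\,\bar x\in\X .
\]
It satisfies $|z-x^*|\le\sigma$, and $\lambda_i:=z_i/\bar x_i\in[\sigma/2,15]$ for $0\le i\le d$. Lemma \ref{lem:drift} gives $V_z(Y_t)\le V_z(Y_{s+1})$. Put $\zeta=Y_t-Y_{s+1}$, use \eqref{eq:Vs}, and divide by $\bar x_0$:
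\[
\sum_{i=1}^d\big[\lambda_i(e^{-\zeta_i}-1)+\lambda_0\zeta_i\big]\le0 .
\]
Each summand is bounded below and tends to infinity with $|\zeta_i|$, uniformly over the allowed $\lambda$. So $|\zeta|\le C$, which proves the claim.

The $i$-th entry of $\nabla^2\varphi(x)(x-x^*)$ is $x_0^*/x_0-x_i^*/x_i$, which is therefore bounded for arrived particles. By Lemma \ref{lem:lift}(c),
\[
\Delta_t\le\IP{G_t}{X_t-x^*}\le C\|M(Y_t)G_t\|+BDm_t .
\]
Hence, for some $b\in(0,1/(2\delta_*)]$ independent of $T$, $t$ and $p_1$,
\begin{equation}\label{eq:rec2}
\Delta_{t+1}\le\Delta_t-b(\Delta_t-BDm_t)_+^2+\frac\eta{2\alpha^2}\|\xi_t\|^2 .
\end{equation}

\emph{Step 3: the recursions persist.} We choose $\delta_0\le\delta_*$ and $\epsilon_0$ so that $\Delta_T\le\delta_0$ implies $\Delta_t\le\delta_*$ for all $t\ge T$. In the interior case, use \eqref{eq:m} to make the last bracket in \eqref{eq:rec1} at most $\delta_*$, and argue by induction. In the boundary case, arrange that $BDm_T\le\delta_*/4$ and $\eta\epsilon_0^2/(2\alpha^2)\le b\delta_*^2/16$. By \eqref{eq:rec2}, $\Delta_t$ then does not increase when $\Delta_t\ge\delta_*/2$, and otherwise it increases by less than $\delta_*/2$. The number $\delta_0$ does not depend on $T$ or $\mathcal Q$.

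\emph{Step 4: one time $T$ serves all of $\mathcal Q$.} Mark the exact iteration by a superscript $0$. For fixed $t$, the map $p_1\mapsto\Delta_t^0$ is weakly continuous. Indeed, realize a weakly convergent sequence of initial laws by almost everywhere convergent maps. By induction and Lemma \ref{lem:lift}(a), the corresponding $Y_t^0$ converge in measure, and $X_t^0$ and $G_t^0$ converge in $L^2$.

The sets $\{p_1:\Delta_t^0<\delta_0\}$ are thus open, and they increase with $t$. They cover $\mathcal Q$, by Theorem \ref{thm:global} or by the warm start. So there is $T$ with $\max_{\mathcal Q}\Delta_T^0<\delta_0$. For the inexact iteration with the same $X_1$, the bound $\eta(L\alpha^{-2}+\Lambda B)\le1$ gives
\[
\|Y_{t+1}-Y_{t+1}^0\|\le2\|Y_t-Y_t^0\|+\eta\epsilon_0/\alpha .
\]
By Lemma \ref{lem:lift}, $F$ is $B$-Lipschitz for $\W$. After decreasing $\epsilon_0$ we therefore have $\Delta_T\le\delta_0$ for all $p_1\in\mathcal Q$ and all admissible errors.

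\emph{Step 5: arrival times.} Fix $z\in\X$ with $|z-x^*|\le\sigma$. From time $T$ until it arrives, a particle stays in the compact set $\{V_z\le V_z(Y_T)\}$, and $V_z\ge0$ drops by at least $\eta\mu r^2c(Y_t)/4$ per step. Also $|Y_T-Y_1|\le T$. Since $c$ is positive and continuous, the arrival time is at most $\Theta(X_1)$ for a deterministic function $\Theta$ that is bounded on compact sets. Hence $\E m_t\le\Xi(t)$ for $t\ge T$.

On the simplex, $\kappa=\sum_i(e^{-y_i}+|y_i|)\ge1$ is comparable to $1+V_z$ by \eqref{eq:Vs}, and $c=x_0\ge e^{-\kappa}/(d+1)$. Until arrival we have $\kappa(X_t)\le C\kappa(X_1)$. So the arrival time is at most $T+C\kappa(X_1)e^{C\kappa(X_1)}$, which gives the stated $\Theta$.

On the ball, $c=e^{|y|}/(1+|y|)$ and $|w|=|y|e^{|y|}$. By \eqref{eq:coer}, $H:=V_z+e^2\le C_1(1+|y|)e^{|y|}$ with $C_1\ge e^2$. On $[e^2,\infty)$ the function $s/\log^2s$ increases, so $H/\log^2H\le C_1c$. On the same interval $\log^3s$ is concave, with derivative $3\log^2s/s$. Thus $\log^3H$ drops by a fixed amount per step. The arrival time is at most $C(1+|Y_1|)^3=C(1-|X_1|)^{-3}$.

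\emph{Step 6: solving the recursions.} Times $t\le2T$ are covered by enlarging $C$, since $\Delta_t\le BD$. Taking expectations in \eqref{eq:rec1} and iterating from $T$ gives \eqref{eq:int}.

For \eqref{eq:bd}, let $t>2T$. Put $a_s=\E\Delta_s-BD\,\Xi(t/2)\le\delta_*$ for $t/2\le s\le t$, and $\vartheta=(\eta\Err/(2b\alpha^2))^{1/2}$. If $\vartheta\ge\delta_*$, there is nothing to prove. Otherwise, \eqref{eq:rec2} and Jensen's inequality give $a_{s+1}\le a_s-b(a_s)_+^2+b\vartheta^2$. The map $a\mapsto a-ba_+^2$ is nondecreasing for $a\le\delta_*$, so $u_s=(a_s-\vartheta)_+$ satisfies $u_{s+1}\le u_s-bu_s^2$. Hence $1/u_s$ grows by at least $b$ per step, and $u_t\le1/(b\lfloor t/2\rfloor)$. This proves \eqref{eq:bd}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
\begin{proof}
If $\ip\gamma u>0$, the matrix $S=\gamma\gamma^\top/\ip\gamma u+I-uu^\top/|u|^2$ is positive definite and $Su=\gamma$. Thus $U(x)=\frac12\ip{x-x^*}{S(x-x^*)}$ has gradient $\gamma$ at $x^*+u$. For (a) and (b), let $x^*$ be the barycenter, $u=\mathbf e_1-x^*$ and $\gamma=-\mathbf e_1-(d+1)\mathbf e_2$. Then $\ip\gamma u=1/(d+1)>0$.

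(a) Put $\mathbf e_0=0$ and $A_i=\ip{\nabla U(x)}{x-\mathbf e_i}$. The step is $h_i=\eta x_iA_i$, and $\sum_{i=0}^dx_iA_i=0$. As $x\to\mathbf e_1$, we have $A_2\to d$, and $A_i\to-1$ for $i\notin\{1,2\}$. Let
\[
\mathcal R=\{y:\ y_1\ge R,\ y_2\le-R,\ y_j\le0\text{ for }j\ge3\}.
\]
On $\mathcal R$ we have $x_j\le x_0\le e^{-R}$ for $j\ge3$, and $x_2\le e^{-R}x_0$. For large fixed $R$ it follows that, on $\mathcal R$, $U\ge c_0>0$ and
\[
\tfrac12\eta x_0\le h_1=-\eta\sum_{i\ne1}x_iA_i\le2d\eta x_0,\qquad h_j<0\ \ (j\ge3),\qquad e^{-y_2-h_2}\ge e^{-y_2}-2d\eta x_0 .
\]
So a step from $\mathcal R$ does not decrease $e^{-y_2}+4dy_1$. It increases $e^{y_1}$ by at most $2h_1e^{y_1}\le4d\eta$. During $t$ such steps from a point with $y_1\le R+1$, the quantity $e^{-y_2}$ therefore drops by at most $4d\log(e^{R+1}+4d\eta t)$. Only the constraint on $y_2$ can fail. Hence, for a large $C_0$ and all $t\ge2$, a particle starting in
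\[
\mathcal S_t=\{y\in\mathcal R:\ y_1\le R+1,\ e^{-y_2}\ge C_0\log t\}
\]
stays in $\mathcal R$ for $t$ steps.

In dual coordinates the Dirichlet density is proportional to $\prod_{i=0}^dx_i^a$. On $\mathcal S_t$ this is comparable to $e^{a\sum_iy_i}$, uniformly in $t$. So $\mathcal S_t$ has mass of order $(\log t)^{-a}$, which gives the lower bound. Conversely, $\kappa(x)>s$ forces $\min_{0\le i\le d}x_i\le C/s$, an event of probability $O(s^{-a})$. So $\Xi(t)=O((\log t)^{-a})$, and \eqref{eq:int} with $\mathcal Q=\{p_1\}$ gives the upper bound.

(b) The particle starts at the fixed point $y=0$. For large $n$, the point $y^n=(R,-\log(C_0\log n),0,\dots,0)$ lies in $\mathcal S_n$. On the segment from $0$ to $y^n$ we have $|\nabla^2\varphi|\le C\log n$. Gradient estimates of norm at most $L$ can therefore move the particle along this segment to $y^n$ in $k=O(\log n\log\log n)$ steps. Begin this motion at a time chosen uniformly from $\{1,\dots,n\}$, and use exact gradients at all other times. Then $\E\|\xi_s\|^2\le(B+L)^2k/n$ for all $s$, and this tends to zero with $n$. At time $n+k$ the particle is in $\mathcal R$ with probability one.

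(c) The upper bound follows from \eqref{eq:int}, since $\Xi(t)=O(t^{-1/3})$. For the lower bound, $M(y)y=(1+|y|)^{-2}y$ gives $|Y_{t+1}|\ge|Y_t|-\eta B(1+|Y_t|)^{-2}$. So $(1-|X_t|)^{-3}=(1+|Y_t|)^3$ drops by at most $3\eta B$ per step. For a large $C_0$, the particles with $(1-|X_1|)^{-3}\ge C_0t$ are still a fixed distance from $x^*$ at time $t$. Their mass is of order $t^{-1/3}$, and Lemma \ref{lem:lift}(c) concludes.

(d) By Proposition \ref{prop:descent} and the Cauchy--Schwarz inequality,
\[
\sum_{2^k\le t<2^{k+1}}\|Y_{t+1}-Y_t\|\le(2^{k+1}\eta\Delta_{2^k})^{1/2}.
\]
If $\Delta_t=O(t^{-1-\epsilon})$, the right side is summable in $k$. Then almost every $Y_t$ has a finite limit, so $X_t$ has a limit in $\X$. This contradicts $\|X_t-x^*\|\to0$.

(e) Take the triangle with vertices $(0,0)$, $(1,0)$, $(2,1)$. Let $\varphi=\sum_{i=0}^2\lambda_i\log\lambda_i$ in its barycentric coordinates. This is a linear image of \eqref{eq:simplex}, so (M1) and (P) hold. By the construction above, there is a strongly convex quadratic $U$ in $\lambda=(\lambda_1,\lambda_2)$, minimized at the barycenter, with $\nabla_\lambda U(0)=(1,-2)$. Let $F(p)=\int U\,\mathrm{d}p$. In the variables $\zeta_i=\log(\lambda_i/\lambda_0)$, the iteration \eqref{eq:alg} reads
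\[
\zeta\mapsto\zeta-\eta\begin{pmatrix}1&2\\2&5\end{pmatrix}v,\qquad v=(\diag(\lambda)-\lambda\lambda^\top)\nabla_\lambda U ,
\]
where the matrix is the Gram matrix of the two nonzero vertices. On the set $\{\zeta_1<-R,\ \zeta_2-\zeta_1<-R\}$ with $R$ large, we have $v_1\ge\lambda_1/2$ and $|v_2|\le3e^{-R}\lambda_1$. So $\zeta_1$ changes by $-\eta(v_1+2v_2)<0$, and $\zeta_2-\zeta_1$ changes by $-\eta(v_1+3v_2)<0$. The set is invariant and lies near a non-optimal vertex.
\end{proof}

\subsection{Details Of The Mirror Maps}\label{app:maps}
\subsubsection{Mirror Map On The Unit Ball}
Here $x=y/(1+|y|)$. Put $P(y)=yy^\top/|y|$ and $P(0)=0$; this map is Lipschitz. We have
\[
M^{-1}=(1+|y|)(I+P)\succeq I,\qquad M=\frac I{1+|y|}-\frac P{(1+|y|)^2},
\]
which gives (M1). The map $w(y)=e^{|y|}y$ has Jacobian $J=e^{|y|}(I+P)=cM^{-1}$ with $c=e^{|y|}/(1+|y|)$. Condition (M2) follows from
\[
J(y')J(y)^{-1}=e^{|y'|-|y|}\big[I+(P(y')-P(y))(I+P(y))^{-1}\big].
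\]

\subsubsection{Mirror Map On The Simplex}
Here $y_i=\log(x_i/x_0)$, $M=\diag(x)-xx^\top\preceq I$ and $M^{-1}=\diag(1/x_i)+\mathbf 1\mathbf 1^\top/x_0$. Since $M$ is a polynomial in $x$, (M1) holds. The number $\ip\gamma{M\gamma}$ is the variance of the values $(0,\gamma_1,\dots,\gamma_d)$ under the weights $(x_0,\dots,x_d)$. It vanishes exactly when $\gamma\perp E(x)$, which gives (P).

Put $w_i(y)=\sum_jy_j-e^{-y_i}$. Its Jacobian is $J=\mathbf 1\mathbf 1^\top+\diag(e^{-y_i})=x_0M^{-1}$, so $c=x_0$. For $|y'-y|\le1$,
\[
|J(y')J(y)^{-1}-I|=\big|\diag(e^{y_i-y_i'}-1)(I-\mathbf 1x^\top)\big|\le4|y'-y| .
\]
Suppose $w$ is bounded along a sequence, and put $s=\sum_jy_j$. Since $e^{-y_i}=s-w_i$, the sum $s$ is bounded below. It is also bounded above, because $s\to\infty$ would force every $y_i\to-\infty$. So each $y_i$ is bounded below, and hence also above. This proves (M2). Finally, $(J(x-z))_i=z_0-z_ie^{-y_i}$, which gives \eqref{eq:Vs}.

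\subsubsection{Mirror Map On The Cube}
On $(0,1)^d$ let $\varphi=\sum_i[x_i\log x_i+(1-x_i)\log(1-x_i)]$. Then $M=\diag(x_i(1-x_i))$, which gives (M1) and (P). Since $M^{-1}=\diag(2+2\cosh y_i)$, condition (M2) holds with $c=1$ and $w_i=2y_i+2\sinh y_i$.

\end{document}
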